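\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{nashmoser}{Nash--Moser Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\range}{range}

\begin{document}
\title{Isometric Decoders Determine the Null Space:\\ Learning a Manifold and Its Distribution\\ from a Single Incomplete Operator}
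\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative models must often be trained on measurements taken with one fixed linear operator. The components of the data in its null space are then usually regarded as unlearnable, unless a symmetry or the signal set is known in advance. We show that a standard geometric prior, an isometric decoder, determines them. Suppose the data lie on a generic isometrically parametrized $k$-manifold in $\R^d$, where $k\ge3$ and $d\ge k(k+3)/2$, and the null space has dimension $r$. If $r\le k(k-1)/2$ and the latent law is an unknown Gaussian, then the law of the noisy measurements determines the manifold and the data distribution up to a rigid motion of the null space. Exactly $r+1$ clean samples remove this ambiguity, and as few as $2k$ measurements per signal can suffice. For $r<k(k-1)/2$, a similar result holds with no model for the latent law. The threshold is sharp up to one dimension: for $r\ge k(k-1)/2+2$, no finite number of clean samples identifies a generic model, even if its latent law is known.
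\end{abstract}

\section{Introduction}

In many imaging problems we observe $Ax+\text{noise}$ for many independent signals $x$, always with the same rank-deficient operator $A$, and we want to learn the distribution of $x$. The noise can in principle be removed by deconvolution. The null space of $A$ is a harder obstacle, because no measurement depends on it.

Riemannian AmbientFlow \cite{DL} approaches this problem through geometry. It fits a normalizing flow to the measurements and requires the flow to concentrate near the range of a Riemannian Autoencoder (RAE). Its recoverability theorem assumes that the \emph{learned} RAE already compresses the \emph{true} data, and its authors point out that nothing in their optimization problem ensures this. Indeed, split $x=(x_1,x_2)$ into visible and hidden coordinates. The shear $(x_1,x_2)\mapsto(x_1,x_2+g(x_1))$ is an additive coupling layer for any smooth $g$. It preserves volume, dimension and all measurements, while changing the hidden coordinates arbitrarily. Finitely many clean samples cannot determine an arbitrary function $g$.

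Pullback geometry has one more ingredient, which is not used in \cite{DL}. Its stability theory asks the flow to be a local isometry on the data \cite{D24,DBSS}, and this makes the RAE decoder isometric. The data manifold is then intrinsically flat, whereas its projection is in general curved. The hidden coordinates must cancel this curvature, and so they leave a trace in the measurements. This leads to the following question:

\begin{center}
\emph{Can the geometry of a data manifold determine coordinates that are never measured,\\ and if so, how many?}
\end{center}

We show that the answer is governed by $r_*=k(k-1)/2$, where $k$ is the latent dimension. Write $r=\dim\ker A$. Our contributions, for generic isometric decoders, are the following.
\begin{enumerate}
\item If $r\le r_*$ and the latent law is Gaussian, or more generally has a polynomial log-density, the measurements determine the data distribution up to a rigid motion of $\ker A$. If $r<r_*$, they determine it up to an explicit finite-dimensional group for \emph{any} latent law of full support (Theorem~\ref{thm:id}). The competing model need not be generic or close to the truth.
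\item We count the clean samples that remove the remaining ambiguity (Corollary~\ref{cor:clean}). We then prove a recoverability theorem that does not assume that the learned manifold fits the true distribution (Theorem~\ref{thm:rec}).
\item Above the threshold, small patches of the manifold can be moved along $\ker A$ without changing the measurements or violating isometry (Theorem~\ref{thm:flex}).
\end{enumerate}
Table~\ref{tab} summarizes the results. Since $r_*$ is quadratic in $k$, most coordinates can be missing. For $k=40$, a single operator with $80$ rows suffices in $\R^{860}$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Null space & Arbitrary latent law & Gaussian or log-polynomial latent law\\
\midrule
$r<r_*$ & at most $k+r+1$ & exactly $r+1$\\
$r=r_*$ & not settled here & exactly $r+1$\\
$r=r_*+1$ & no finite number & not settled here\\
$r>r_*+1$ & no finite number & no finite number\\
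\bottomrule
\end{tabular}
\caption{Clean samples needed to identify a generic isometric model, given its measurement law.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Learning from Incomplete Measurements}
The identification results we know of use many operators \cite{BPD,Daras,TCD}, a known symmetry of the data \cite{CTD,TCD}, or a signal set that is shared by the true and learned models \cite{Kelkar,DL}. See \cite{TD} for a recent survey. Without further structure, one incomplete operator does not identify even a low-dimensional signal set \cite{TCD}. We use one operator and no symmetry, and the unknown manifold ranges over an infinite-dimensional family.

\paragraph{Isometry as a Prior}
Isometry underlies Isomap \cite{TSL} and isometric autoencoders \cite{GAL}. It identifies latent coordinates when the data are fully observed \cite{HRW,BS,Nelson}. In computer vision, it recovers the depth of a surface from one image when a template and correspondences are given \cite{Bartoli}. In our problem, both the latent coordinates and the hidden coordinates are unknown.

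\paragraph{Rigidity of Submanifolds}
Our question is related to the rigidity of a $k$-manifold in a pseudo-Euclidean space of dimension $k+r$, and $k+r_*$ is the Janet dimension. The closest geometric results are those of Allendoerfer \cite{All} and of Berger, Bryant and Griffiths \cite{BBG}. They give rigidity in codimension linear in $k$. The latter also show that general embeddings depend on finitely many constants up to codimension $(k-1)(k-2)/2$. Gromov \cite{Gromov} discusses the role of the Janet dimension for generic maps. Statements about generic maps do not settle our problem. When $A$ has few rows, the hidden coordinates of an isometric decoder satisfy infinitely many constraints, so they are not generic. Moreover, at $r=r_*$ the metric equations are no longer overdetermined, and we must use the density.

We borrow three ideas. At a generic configuration, any second solution must follow the perturbations of the first; this idea comes from the rigidity theory of bar frameworks \cite{Connelly}. Weighted symbols are due to Douglis and Nirenberg \cite{DN}. Inverting an underdetermined operator through a left inverse of its adjoint is Gromov's method \cite[\S2.3.8]{Gromov}, see also \cite{DeLeo}.

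\section{Preliminaries}

\subsection{Isometric Generative Models}

\paragraph{Notation}
Throughout,
\[
k\ge3,\qquad s=\tfrac{k(k+1)}2,\qquad r_*=s-k,\qquad d\ge s+k,\qquad 1\le r\le d-k,\qquad m=d-r .
\]
All maps are smooth. We write $\partial X$ for the Jacobian of $X:\R^k\to\R^d$, and $\Sym$ for the symmetric $k\times k$ matrices. For $a\in\R^d$, $\omega\in\Sym$ and $\xi,y\in\R^k$, put
\[
a\cdot\partial^2X=(\langle a,\partial_{ij}X\rangle)_{ij},\qquad
\omega:\partial^2X=\sum_{i,j}\omega_{ij}\partial_{ij}X,\qquad
\xi\odot y=\tfrac12(\xi y^\top+y\xi^\top).
\]
For $\xi\ne0$, the space $\xi\odot\R^k$ has dimension $k$. Its orthogonal complement $\{\omega:\omega\xi=0\}$ has dimension $r_*$. We will use the elementary fact that a $3$-tensor which is symmetric in one pair of indices and antisymmetric in another pair is zero.

\begin{definition}[Isometric model]
An \emph{isometric decoder} is a map $D:\R^k\to\R^d$ such that $\partial D^\top\partial D=I$ and $A\circ D$ is a proper embedding. An \emph{isometric model} is a pair $(D,\nu)$, where the \emph{latent law} $\nu$ is a probability measure of full support on $\R^k$. Its \emph{data law} is $p=D_\sharp\nu$ and its \emph{measurement law} is $q=(A_\sharp p)*p_{\mathrm{noise}}$. We call $\nu$ \emph{log-polynomial} if it has a density $e^{-V}$ for some polynomial $V$.
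\end{definition}

The embedding condition holds if $D$ is bi-Lipschitz and $A$ has the restricted isometry property (RIP) on its range, as in \cite{DL}. Log-polynomial laws include all nondegenerate Gaussians and many multimodal laws. We assume that the noise law is known and that its characteristic function is nonzero on a dense set. Then $q$ determines $A_\sharp p$, and hence the law of the orthogonal projection of $x$ onto $(\ker A)^\perp$. We may therefore take $A$ to be the projection $\R^m\times\R^r\to\R^m$. We write
\[
D=(F,h),
\]
and call $F$ the \emph{visible} part and $h$ the \emph{hidden} part. The hidden part of a vector $a$ is denoted by $a^h$. Since $F$ is an immersion, no nonzero vector of $\ker A$ is tangent to $D$. Hence, at every point,
\begin{equation}\label{eq:onto}
\{a^h:\ \partial D^\top a=0\}=\R^r .
\end{equation}

\paragraph{Free and Generic Decoders}
A map is \emph{free} at a point if its $k+s$ first and second partial derivatives are linearly independent there. Let $\cD$ be the space of isometric decoders that are free everywhere, with the Whitney $C^\infty$ topology. It is open in the weakly closed set of isometric maps, so it is a Baire space \cite[Ch.~2]{Hirsch}. A property holds for \emph{generic} $D$ if it holds on a countable intersection of open dense subsets of $\cD$. Appendix~\ref{app} shows that $\cD$ is nonempty for all the dimensions above, and that it contains decoders with arbitrarily small RIP constant.

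\subsection{Perturbing Isometric Maps}

The linearization of $X\mapsto\partial X^\top\partial X$ is
\begin{equation}\label{eq:L}
L_Xv=\partial X^\top\partial v+\partial v^\top\partial X=2\sym\partial y-2\,v\cdot\partial^2X,\qquad y:=\partial X^\top v .
\end{equation}
If $X$ is free, let $N_Xg$ be the pointwise minimum-norm solution $v$ of $\partial X^\top v=0$ and $-2v\cdot\partial^2X=g$. Then $L_XN_Xg=g$, and $N_X$ does not differentiate $g$. This is Nash's right inverse \cite{Nash}. To pass to nonlinear equations, we use the implicit function theorem with quadratic error \cite[Thm.~III.3.3.1]{Hamilton}.

\begin{nashmoser}
Let $E_1,E_2$ be tame Fr\'echet spaces. Let $\Psi(t,v)$ be a smooth tame map from a neighborhood of $0$ in $\R^l\times E_1$ to $E_2$, with $\Psi(0,0)=0$. Suppose there are smooth tame families of linear maps $H(t,v)$ and bilinear maps $Q(t,v)$ such that
\[
\partial_v\Psi\,Hg=g+Q\{\Psi,g\}\qquad\text{for all }g\in E_2 .
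\]
Then each neighborhood of $0$ in $E_1$ contains a solution of $\Psi(t,v)=0$ for all sufficiently small $t$.
\end{nashmoser}

We apply it to the spaces $C_0^\infty(\Omega)$ of smooth maps supported in a closed ball or annulus $\Omega$. These spaces are tame. Differential operators, composition, and inversion of diffeomorphisms are smooth tame maps \cite[Part~II]{Hamilton}.

\section{Framework}

We first turn equality of measurement laws into a system of differential equations. We then develop a test that every solution of such a system must pass when the true decoder is generic.

\subsection{Comparing Two Models}

\begin{lemma}[Comparison equations]\label{lem:compare}
Let $(D,\nu)$ and $(D',\nu')$ be isometric models with the same measurement law. Then there are a diffeomorphism $\tau$ of $\R^k$ and a map $u:\R^k\to\R^r$ such that $\nu'=\tau_\sharp\nu$, $X:=D'\circ\tau=(F,u)$, and
\begin{equation}\label{eq:metric}
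\partial F^\top\partial F+\partial u^\top\partial u=\partial\tau^\top\partial\tau .
\end{equation}
If $\nu$ and $\nu'$ are log-polynomial, with densities $e^{-V}$ and $e^{-V'}$, then also
\begin{equation}\label{eq:density}
\det(\partial\tau)\,\nabla(V'\circ\tau-V)=\nabla\det(\partial\tau).
\end{equation}
\end{lemma}

\begin{proof}
With $F'=AD'$ we have $F_\sharp\nu=F'_\sharp\nu'$. The supports of these measures are the closed submanifolds $F(\R^k)$ and $F'(\R^k)$, which therefore coincide. Put $\tau=(F')^{-1}\circ F$. Equation \eqref{eq:metric} says that $D'$ is isometric. Equation \eqref{eq:density} follows by differentiating $V'\circ\tau-\log|\det\partial\tau|=V$.
\end{proof}

Since $D$ is isometric, \eqref{eq:metric} is equivalent to
\begin{equation}\label{eq:lorentz}
\partial\tau^\top\partial\tau-\partial u^\top\partial u=I-\partial h^\top\partial h .
\end{equation}
Let $J=\operatorname{diag}(I_k,-I_r)$ and $O(k,r)=\{\Lambda:\Lambda^\top J\Lambda=J\}$. Then \eqref{eq:lorentz} always has the solutions
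\begin{equation}\label{eq:trivial}
(\tau(z),u(z))=\Lambda\,(z,h(z))+b,\qquad\Lambda\in O(k,r),\quad b\in\R^{k+r}.
\end{equation}
Each of them gives an isometric model with the same measurement law. Indeed, $\partial\tau^\top\partial\tau$ dominates the complete metric $\partial F^\top\partial F$, so $\tau$ is a covering of $\R^k$ and hence a diffeomorphism. Our goal is to show that there are no other solutions.

\subsection{Jets of Generic Decoders}

Let $\cP_n$ be the polynomials of degree at most $n$ in $x\in\R^k$, and let $b_n=\dim\cP_n\sim n^k/k!$. The jet $j^nD(z)\in\cP_n^d$ is the Taylor polynomial of $x\mapsto D(z+x)$. For $n\ge2$, define
\[
\widetilde Z_n=\{D\in\cP_{n+1}^d:\ D\text{ is free at }0,\ \ \partial D^\top\partial D-I=O(|x|^{n+1})\},
\]
and let $Z_n\subset\cP_n^d$ consist of the truncations of its elements. The $n$-jets of decoders in $\cD$ lie in $Z_n$. The next lemma says that these jets can be perturbed freely within $Z_n$. Its proof is in Appendix~\ref{app}.

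\begin{lemma}[Jets of isometric decoders]\label{lem:jets}
\leavevmode
\begin{enumerate}
\item[(i)] The set $\widetilde Z_n$ is a regular level set of $D\mapsto j^n(\partial D^\top\partial D)(0)$ on the free jets. The set $Z_n$ is a semialgebraic submanifold of dimension at least $(d-s)b_n$. Its tangent vectors $\dot D$ at $D$ satisfy $L_D\dot D=O(|x|^n)$.
\item[(ii)] Let $O\subset\R^k\times Z_n$ be open, dense and semialgebraic. For generic $D$, we have $(z,j^nD(z))\in O$ for an open dense set of $z$.
\item[(iii)] If $r\le r_*$, then for generic $D$ the Hessians $\partial^2h_1,\dots,\partial^2h_r$ are linearly independent at every point.
\end{enumerate}
\end{lemma}

Each proof below uses countably many sets $O$. For generic $D$, Baire's theorem gives a dense set of points $z$ that satisfy all of these conditions. We call them \emph{good points}.

\subsection{A Symbol Test}

Consider a linear system $\sum_jL_{ij}w_j=0$ with smooth coefficients near a base point. We call it \emph{weighted} if integers $t_j$ for the unknowns and $e_i$ for the equations are given such that $L_{ij}$ has order at most $t_j+e_i$. Its \emph{symbol} $\sigma(\xi)$ is obtained by keeping the terms of order exactly $t_j+e_i$, freezing their coefficients at the base point, and replacing $\partial$ by $\xi$.

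\begin{lemma}[Counting approximate solutions]\label{lem:count}
Suppose $\dim\ker\sigma(\xi)=\kappa$ for some $\xi$. Then the polynomial solutions of $Lw=O(|x|^{n-c})$ of degree at most $n$ form a space of dimension at most $\kappa b_n+Cn^{k-1}$. The constant $C$ depends only on $k$, $c$, the size of the system and the weights.
\end{lemma}

\begin{proof}
Say that $w$ has level at least $\ell$ if $w_j=O(|x|^{\ell+t_j})$ for all $j$. This filters the solution space. The graded piece of level $\ell$ consists of tuples $\bar w$ of homogeneous polynomials of degrees $\ell+t_j$. If $\ell-e_i<n-c$ for all $i$, then the terms of degree $\ell-e_i$ in the equations give $\sigma(\partial)\bar w=0$. Only boundedly many other levels occur, and each contributes $O(n^{k-1})$ to the dimension.

By assumption, $\sigma$ has a nonzero minor $\delta$ that involves all but $\kappa$ of the unknowns. It is a homogeneous polynomial of bounded degree. The $\kappa$ omitted unknowns contribute at most $\kappa b_n$ over all levels. If they vanish, Cramer's rule gives $\delta(\partial)\bar w_j=0$ for the others. The operator $\delta(\partial)$ is surjective between spaces of homogeneous polynomials, because it is adjoint to multiplication by $\delta$. So its kernel has dimension $O(n^{k-2})$ in each degree up to $n$. Summing over the levels proves the claim.
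\end{proof}

A \emph{polynomial system} $\cE(D,w;\theta)=0$ is a finite set of equations that are polynomial in $z$, in finitely many constants $\theta$, and in the derivatives of $D$ and $w$ of order at most two. We count the base point among the constants. A \emph{derived system} at $(D,w,\theta)$ is a weighted linear system with two properties:
\begin{itemize}
\item its unknowns are $\dot D$ and some linear differential expressions in $(\dot D,\dot w)$;
\item its equations are linear differential consequences of $L_D\dot D=0$ and of the linearization of $\cE$ with $\theta$ fixed.
\end{itemize}

Isometric decoders depend on $d-s$ free functions. If a generic decoder admits a solution $w$, then $w$ must be able to follow all of them. The next result makes this precise.

\begin{proposition}[Symbol test]\label{prop:test}
For each polynomial system $\cE$ and each $n$, there is an open dense semialgebraic set $Z_n^\cE\subset Z_n$ with the following property. Suppose that $j^nD(z)\in Z_n^\cE$ and $j^{n-2}\cE(D,w;\theta)(z)=0$. Then the symbol at $z$ of any derived system satisfies
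\[
\dim\ker\sigma(\xi)\ge d-s\qquad\text{for all }\xi,
\]
provided $n$ exceeds a bound that depends only on $\cE$ and on the sizes, orders and weights in the derivation.
\end{proposition}

\begin{proof}
The triples $(j^nD,j^nw,\theta)$ with $j^nD\in Z_n$ and $j^{n-2}\cE=0$ form a semialgebraic set. Partition it into finitely many semialgebraic smooth manifolds, and project each of them to $Z_n$. The critical values form a semialgebraic set of measure zero, so their closure is nowhere dense \cite[Chs.~2 and~9]{BCR}. Let $Z_n^\cE$ be the complement of this closure.

Over a point of $Z_n^\cE$, every tangent vector $\dot D$ of $Z_n$ lifts to a solution $(\dot D,\dot w,\dot\theta)$ of the linearized equations to order $n-2$. Requiring $\dot\theta=0$ costs a bounded number of dimensions. By Lemma~\ref{lem:jets}(i), the derived system therefore has at least $(d-s)b_n-O(1)$ independent solutions of degree at most $n$, up to an error $O(|x|^{n-c})$ with $c$ bounded. For large $n$, Lemma~\ref{lem:count} gives $\kappa\ge d-s$.
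\end{proof}

In every application, $\dot D$ has weight $0$, and we include the unknown $y=\partial D^\top\dot D$ with weight $1$. Write $a$ for the entry of a kernel vector that corresponds to $\dot D$. By \eqref{eq:L}, the symbol equations include $\partial D^\top a=0$ and $a\cdot\partial^2D=\xi\odot y$. For $\xi\neq0$ they determine $y$, and they say that $a\in\cA_D(\xi)$, where
\[
\cA_X(\xi):=\{a\in\R^d:\ \partial X^\top a=0,\ \ a\cdot\partial^2X\in\xi\odot\R^k\}.
\]
If $X$ is free, then $\dim\cA_X(\xi)=d-k-r_*=d-s$. Unless stated otherwise, the other entries of a kernel vector keep the names of their unknowns.

\section{Recovering the Null Space}

\subsection{Identifiability}

The symbol test will give one linear condition for each direction $\xi$. To combine these conditions, we need an algebraic lemma. We distinguish two cases, and in each we define a subspace of $\Sym\times\R^k$:
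\[
\begin{aligned}
&\text{Case I }(r<r_*): &&C(\xi)=\{(\omega,0):\omega\xi=0\},\\
&\text{Case II }(r=r_*): &&C(\xi)=\{(\omega,\eta):\omega\xi=0,\ \eta\in\R\xi\}.
\end{aligned}
\]
For a subspace $S\subset\Sym\times\R^k$ of codimension $r$, put $S_0=\{\omega:(\omega,0)\in S\}$. Let $\widehat S=S_0\times\{0\}$ in Case~I and $\widehat S=S$ in Case~II. The word \emph{general} refers to a nonempty Zariski-open set.

\begin{lemma}[Kernels determine a linear family]\label{lem:alg}
For general $S$ we have $\dim S_0=s-r$, and the following hold.
\begin{enumerate}
\item[(i)] For general $\xi$, $S_0^\perp\cap(\xi\odot\R^k)=\{0\}$. Equivalently, $S_0\xi=\R^k$.
\item[(ii)] The spaces $S\cap C(\xi)$, for general $\xi$, span $\widehat S$.
\item[(iii)] Let $\hat\omega:\widehat S\to\Sym$ be linear, and suppose $\hat\omega(P)\xi=0$ for general $\xi$ and all $P\in S\cap C(\xi)$. Then there is a scalar $\lambda$ such that $\hat\omega(\omega,0)=\lambda\omega$ for all $\omega\in S_0$.
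\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $r+k\le s$. For $\xi$ as in (i), the spaces $S\cap C(\xi)$ have constant dimension and depend rationally on $\xi$. Their real points are Zariski dense among their complex points, so we may work over $\C$. We use Bertini's theorem: a general linear section of positive dimension of an irreducible projective variety is reduced and irreducible, and it spans the linear subspace if the variety spans the ambient space \cite[Lectures~17--18]{Harris}. We prove (ii) and show that $\hat\omega(\omega,0)=B\omega$ on $S_0$ for a constant matrix $B$.

\emph{Case I.} By Bertini, $\det$ is an irreducible polynomial on $S_0$. The space $S\cap C(\xi)$ has dimension $r_*-r\ge1$. For general $S$ and $\xi$, its general member has kernel exactly $\C\xi$. The union of these spaces thus has dimension $(k-1)+(r_*-r)=\dim S_0-1$, and it is dense in $\{\det=0\}\cap S_0$. An irreducible hypersurface of degree $k$ lies in no hyperplane, which proves (ii). On this hypersurface $\hat\omega\operatorname{adj}(\omega)$ vanishes, because the columns of the adjugate lie in $\ker\omega$. Its entries have degree $k$, so $\hat\omega\operatorname{adj}(\omega)=B\det\omega$ with $B$ constant. Hence $\hat\omega=B\omega$.

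\emph{Case II.} Now $\dim S=2k$ and $\dim S_0=k$. The closure $\cX$ of $\{(\omega,\eta):\omega\eta=0,\ \eta\ne0\}$ is an irreducible cone of dimension $s$ that spans the whole space. By Bertini, $\cX\cap S$ is irreducible of dimension $k$ and spans $S$. By (i), $S\cap C(\xi)$ is a line spanned by a pair of the form $(\omega,\xi)$. These lines fill a set of dimension $k$, which is therefore dense in $\cX\cap S$. This proves (ii).

The $k$ quadrics $(\omega\eta)_i$ cut out $(\cX\cap S)\cup(S_0\times\{0\})$ in $S$, so they form a complete intersection. Their Jacobian has rank $k$ at a general point of each component. On the first component this follows from $S_0\xi=\C^k$, and on the second from the invertibility of a general $\omega\in S_0$. A generically reduced complete intersection is reduced \cite[Thm.~18.15]{Eisenbud}, so these quadrics generate a radical ideal. The quadrics $\hat\omega\eta$ vanish on both components. Hence $(\hat\omega-B\omega)\eta=0$ on $S$ for a constant $B$. Translate the argument by an element of $S_0\times\{0\}$ and subtract. Since $\eta$ maps $S$ onto $\C^k$, we get $\hat\omega=B\omega$ on $S_0$.

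In both cases, $B\omega$ is symmetric for all $\omega\in S_0$. This forces $B$ to be scalar if $S_0$ contains the identity, a diagonal matrix with distinct entries, and the all-ones matrix. Forcing $B$ to be scalar is a Zariski-open condition on $S_0$. Since $\dim S_0\ge k\ge3$, it holds for general $S$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Identifiability]\label{thm:id}
The following holds for generic $D\in\cD$. Let $(D,\nu)$ and $(D',\nu')$ be any isometric models with the same measurement law, and let $p$ and $p'$ be their data laws.
\begin{enumerate}
\item[(a)] If $r<r_*$, then the pair $(\tau,u)$ of Lemma~\ref{lem:compare} has the form \eqref{eq:trivial}.
\item[(b)] If $r\le r_*$ and $\nu,\nu'$ are log-polynomial, then $u=Qh+b$ for some $Q\in O(r)$ and $b\in\R^r$. Thus $p'$ is the image of $p$ under $(x_1,x_2)\mapsto(x_1,Qx_2+b)$.
\end{enumerate}
\end{theorem}

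\begin{proof}
Steps 1--4 establish \eqref{eq:trivial}. They use only \eqref{eq:metric} in Case~I, and both \eqref{eq:metric} and \eqref{eq:density} in Case~II. The coefficients of $V$ and $V'$ are treated as constants $\theta$. There is one polynomial system for each bound on their degrees, so we use countably many systems in total.

At a point $z$, let
\[
S=\{(\omega,\eta):\ \omega:\partial^2h+\partial h\,\eta=0\},\qquad\text{so that}\qquad S_0^\perp=\operatorname{span}(\partial^2h_1,\dots,\partial^2h_r).
\]
This is the preimage of $\R^m\times\{0\}$ under the map $(\omega,\eta)\mapsto\omega:\partial^2D+\partial D\,\eta$, which is injective because $D$ is free. Rotating the jet of $D$ amounts to replacing $\R^m\times\{0\}$ by an arbitrary subspace of codimension $r$. Hence $S$ is general for a dense set of rotations, and so Lemma~\ref{lem:alg} applies on an open dense semialgebraic subset of $Z_2$. We include this condition in the definition of a good point. Together with Lemma~\ref{lem:jets}(iii), it gives, for general $\xi$,
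\begin{equation}\label{eq:inj}
c\in\R^r,\quad c\cdot\partial^2h\in\xi\odot\R^k\quad\Longrightarrow\quad c=0 .
\end{equation}

We next derive a linear system from \eqref{eq:metric}. Its linearization is $L_X\dot X=L_\tau\dot\tau$, where $\dot X=(A\dot D,\dot u)$. Put $\zeta=(\partial\tau)^{-1}\dot\tau$ and $W=\dot X-\partial X\,\zeta$. Both $L_X(\partial X\zeta)$ and $L_\tau(\partial\tau\zeta)$ equal the Lie derivative of $G=\partial X^\top\partial X$ along $\zeta$. Therefore
\[
L_D\dot D=0,\qquad L_XW=0,\qquad A\dot D=AW+\partial F\,\zeta .
\]
Give $W$ and $\zeta$ weight $0$, and give $y'=\partial X^\top W$ weight $1$. Writing $a'$ for the entry that corresponds to $W$, the symbol equations are
\begin{equation}\label{eq:symbol}
a\in\cA_D(\xi),\qquad a'\in\cA_X(\xi),\qquad Aa=Aa'+\partial F\,\zeta .
\end{equation}
For general $\xi$, \emph{a solution of \eqref{eq:symbol} is determined by $a'$}. Indeed, if $a'=0$, then $a-\partial D\zeta=(0,c)$ for some $c$. The second derivatives of $D$ are normal, so $c\cdot\partial^2h=a\cdot\partial^2D\in\xi\odot\R^k$. By \eqref{eq:inj}, $c=0$. Then $a=\partial D\zeta$ is both normal and tangent, and so $a=0$ and $\zeta=0$.

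\medskip\noindent\emph{Step 1: $X$ is free on an open dense set.}
Suppose not. Then on some open set, the span of the first and second derivatives of $X$ has constant dimension less than $k+s$. Let $\Pi$ be the projection onto its orthogonal complement. On a smaller open set we can choose smooth $\omega\neq0$ and $\beta$ with
\[
\omega:\partial^2X+\partial X\,\beta=0 .
\]
Add this equation to \eqref{eq:metric}, with $\omega$ and $\beta$ as further unknowns. Linearizing it and applying $\Pi$ gives $\Pi(\omega:\partial^2\dot X+\partial\dot X\beta)=0$. Its symbol is $(\xi^\top\omega\xi)\,\Pi a'=0$.

Take a good point and a general $\xi$. Then $\Pi a'=0$ and $a'$ is normal, so $a'$ is determined by $a'\cdot\partial^2X=\xi\odot y'$. Pairing the added equation with $a'$ gives $\xi^\top\omega y'=0$. Hence the kernel of the symbol has dimension at most $k-1<d-s$. This contradicts Proposition~\ref{prop:test}.

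\medskip\noindent\emph{Step 2: the Hessian of each component of $(\tau,u)$ lies in $S_0^\perp$.}
Work at a good point where $X$ is free, and take a general $\xi$. In Case~II, the linearization of \eqref{eq:density} adds the equation
\begin{equation}\label{eq:lindensity}
\nabla(\dv\zeta-\zeta\cdot\nabla V)=0,
\end{equation}
whose symbol gives $\xi\cdot\zeta=0$. Let $U=\R^k$ in Case~I and $U=\xi^\perp$ in Case~II. By Proposition~\ref{prop:test}, the solutions of \eqref{eq:symbol} with $\zeta\in U$ form a space of dimension at least $d-s=\dim\cA_X(\xi)$. They are determined by $a'$, so every $a'\in\cA_X(\xi)$ occurs. It follows that
\begin{equation}\label{eq:inclusion}
A\bigl(\cA_X(\xi)+\partial X\,U\bigr)\subset A\bigl(\cA_D(\xi)+\partial D\,U\bigr).
\end{equation}

We now dualize this inclusion. Since $X=D'\circ\tau$, the normal part of $\partial^2X$ is $\II=\partial^2X-\partial X\,\Gamma$, where $\Gamma=(\partial\tau)^{-1}\partial^2\tau$. Define the injective linear maps
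\[
T_D(\omega,\eta)=\omega:\partial^2D+\partial D\,\eta,\qquad T_X(\omega,\eta)=\omega:\II+\partial X\,G^{-1}\eta .
\]
For normal $a'$ we have $\langle T_X(\omega,\eta),a'+\partial X\zeta\rangle=\langle\omega,a'\cdot\partial^2X\rangle+\eta\cdot\zeta$. Thus $T_XC(\xi)$ is the orthogonal complement of $\cA_X(\xi)+\partial X\,U$, and the same holds for $D$. If $P\in S\cap C(\xi)$, then $T_DP$ has no hidden part, so its inner product with a vector depends only on the visible part of that vector. By \eqref{eq:inclusion}, we get $T_DP\in T_XC(\xi)$.

By Lemma~\ref{lem:alg}(ii), the map $T_X^{-1}T_D=(\hat\omega,\hat\eta)$ is defined on all of $\widehat S$, and we have just shown that $\hat\omega$ satisfies the hypothesis of Lemma~\ref{lem:alg}(iii). Moreover, $\hat\eta(P)=\partial X^\top T_DP=\partial D^\top T_DP=\eta$ for $P=(\omega,\eta)\in\widehat S$, again because $T_DP$ has no hidden part. Hence
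\[
\omega:\partial^2D=\lambda\,\omega:\II\qquad\text{for all }\omega\in S_0 .
\]
The visible part of this identity is $\omega:\partial^2F=\lambda\,\omega:\partial^2F-\lambda\,\partial F(\omega:\Gamma)$. For nonzero $\omega\in S_0$, the vector $\omega:\partial^2D=(\omega:\partial^2F,0)$ is nonzero and normal. So $\omega:\partial^2F$ is nonzero and orthogonal to the columns of $\partial F$. We conclude that $\lambda=1$ and $\omega:\Gamma=0$, that is, $\omega:\partial^2\tau=0$. The hidden part then gives $\omega:\partial^2u=0$.

This proves the claim at a dense set of points. By continuity and Lemma~\ref{lem:jets}(iii), each component $f$ of $(\tau,u)$ satisfies
\begin{equation}\label{eq:hess}
\partial^2f=c\cdot\partial^2h\quad\text{on }\R^k
\end{equation}
for a smooth map $c:\R^k\to\R^r$.

\medskip\noindent\emph{Step 3: $c$ is constant.}
Regard \eqref{eq:hess} as a polynomial system with unknowns $(f,c)$. With $g=\dot f-c\cdot\dot h$, its linearization is
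\[
\partial^2g+2\sum_i\nabla c_i\odot\nabla\dot h_i+\sum_i\dot h_i\,\partial^2c_i=\dot c\cdot\partial^2h .
\]
Give $g$ weight $1$, give $\dot c$ weight $-1$, and give this equation weight $1$. With $\phi(a)=\sum_ia^h_i\nabla c_i$, the symbol equations are
\[
a\in\cA_D(\xi),\qquad\xi\odot\bigl(g\xi+2\phi(a)\bigr)=\dot c\cdot\partial^2h .
\]
At a good point and for general $\xi$, \eqref{eq:inj} gives $\dot c=0$, and so $g\xi+2\phi(a)=0$. Solutions are therefore determined by $a$. By Proposition~\ref{prop:test}, every $a\in\cA_D(\xi)$ occurs, so $\phi(\cA_D(\xi))\subset\R\xi$.

For two general directions $\xi$ and $\xi'$, it follows that $\phi$ vanishes on $\cA_D(\xi)\cap\cA_D(\xi')$. This space contains all normal $a$ with $a\cdot\partial^2D\in\R\,\xi\odot\xi'$. Since $D$ is free, these vectors span the normal space as $\xi$ and $\xi'$ vary. By \eqref{eq:onto}, $\nabla c_i=0$ at all good points, and hence everywhere.

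\medskip\noindent\emph{Step 4: proof of \eqref{eq:trivial}.}
Let $Y(z)=(z,h(z))$. By Step~3, $(\tau,u)=\Lambda Y+b$ with $\Lambda$ and $b$ constant. Put $B=\Lambda^\top J\Lambda-J$. Equation \eqref{eq:lorentz} gives $\partial_iY^\top B\,\partial_jY=0$. Differentiating, we see that $\partial_iY^\top B\,\partial_{jl}Y$ is antisymmetric in $i,j$. It is also symmetric in $j,l$, so it vanishes. By Lemma~\ref{lem:jets}(iii), the first and second derivatives of $Y$ span $\R^{k+r}$, and hence $B\,\partial_iY\equiv0$. Differentiating once more gives $B=0$. This proves \eqref{eq:trivial} in both cases, and in particular part (a).

\medskip\noindent\emph{Step 5: proof of (b).}
Substitute $\tau=\Lambda_{11}z+\Lambda_{12}h+b_1$ into \eqref{eq:density}. This is a polynomial system in $D$ and constants. Its linearization is \eqref{eq:lindensity} with $\zeta=(\partial\tau)^{-1}\Lambda_{12}\dot h$. Put $\psi(a)=(\partial\tau)^{-1}\Lambda_{12}a^h$. At a good point, Proposition~\ref{prop:test} gives
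\[
\xi\cdot\psi(a)=0\qquad\text{for all }\xi\ne0\text{ and all }a\in\cA_D(\xi).
\]
In particular, $\psi$ vanishes on normal vectors with $a\cdot\partial^2D=0$. On the normal space we may thus write $\psi(a)=\bar\psi(a\cdot\partial^2D)$ with $\bar\psi:\Sym\to\R^k$ linear. The tensor $\xi'\cdot\bar\psi(\xi\odot y)$ is symmetric in $\xi,y$ and antisymmetric in $\xi,\xi'$, so it is zero. By \eqref{eq:onto}, $\Lambda_{12}=0$. Then $\Lambda$ preserves $\{0\}\times\R^r$ and hence its $J$-orthogonal complement. So $\Lambda\in O(k)\times O(r)$, and the claim follows from $p'=X_\sharp\nu$.
\end{proof}

Some genericity is necessary. A plane can be tilted without changing its projection, so the theorem has no analogue for linear decoders. It is the curvature of the projected manifold that carries the information.

\subsection{Recovery with Finitely Many Clean Samples}

We say that a model is \emph{consistent} with clean samples if they lie in the range of its decoder.

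\begin{corollary}[Number of clean samples]\label{cor:clean}
Let $D$ be generic, let $\nu$ have a density, and draw clean samples independently from $p$.
\begin{enumerate}
\item[(a)] If $r<r_*$, then almost surely every isometric model that has measurement law $q$ and is consistent with $k+r+1$ samples has data law $p$.
\item[(b)] If $r\le r_*$ and all latent laws are log-polynomial, then $r+1$ samples suffice almost surely, and $r$ samples never do.
\end{enumerate}
\end{corollary}

\begin{proof}
Write the samples as $D(z_i)$. Since $A$ is injective on the range of $D'$, consistency means $u(z_i)=h(z_i)$. No nonzero affine function of $(z,h(z))$ vanishes on a set of positive measure. Otherwise its first and second derivatives would vanish at almost every point of that set, contrary to Lemma~\ref{lem:jets}(iii). So, almost surely, $k+r+1$ points $(z_i,h(z_i))$ are affinely independent, and so are $r+1$ points $h(z_i)$. In either case Theorem~\ref{thm:id} gives $u=h$, and hence $p'=p$. Given only $r$ samples, reflect $h$ in an affine hyperplane of $\R^r$ that contains all $h(z_i)$. This gives a different consistent model with the same latent and measurement laws.
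\end{proof}

In training, neither isometry nor the fit to the measurements is exact. Let $\mathcal K$ be a class of pairs $(D',\nu')$, where $\nu'$ is a nondegenerate Gaussian and $D'$ is not necessarily isometric. We assume that $\mathcal K$ is compact for the topology of $C^\infty_{\mathrm{loc}}$ and of the Gaussian parameters. We also assume that, for fixed constants $c_1,c_2>0$,
\[
\|AD'(z)-AD'(z')\|\ge c_1\|z-z'\|,\qquad\|\partial D'\|\le c_2 .
\]
Given clean samples $x^1,\dots,x^{r+1}$, consider the loss
\[
\mathcal L(D',\nu')=d_{\mathrm{BL}}(q',q)+\mathbb E_{\nu'}\|\partial D'^\top\partial D'-I\|+\sum_{i=1}^{r+1}\operatorname{dist}(x^i,\range D'),
\]
where $q'$ is the measurement law of $(D',\nu')$ and $d_{\mathrm{BL}}$ is the bounded Lipschitz distance.

\begin{theorem}[Recoverability]\label{thm:rec}
Let $r\le r_*$, let $D$ be generic and let $\nu$ be Gaussian. Almost surely over the $r+1$ clean samples, for every $\varepsilon>0$ there is $\delta>0$ such that
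\[
(D',\nu')\in\mathcal K,\quad\mathcal L(D',\nu')\le\delta\qquad\Longrightarrow\qquad W_1(D'_\sharp\nu',p)\le\varepsilon .
\]
If $(D,\nu)\in\mathcal K$ and $q$ is replaced by the empirical law of $N$ independent measurements, then the data laws of the minimizers converge to $p$ in $W_1$ almost surely as $N\to\infty$.
\end{theorem}

\begin{proof}
The assumptions on $\mathcal K$ and dominated convergence make both $\mathcal L$ and $W_1(D'_\sharp\nu',p)$ continuous on $\mathcal K$. A pair with $\mathcal L=0$ is an isometric model that has measurement law $q$ and is consistent with the samples. By Corollary~\ref{cor:clean}, its data law is $p$. So $\mathcal L$ is bounded away from zero on the compact set where $W_1\ge\varepsilon$. Finally, the empirical law $q_N$ changes the loss by at most $d_{\mathrm{BL}}(q_N,q)$, which tends to zero almost surely.
\end{proof}

In contrast to \cite{DL}, the learned manifold is required to be near the true one at only $r+1$ points. On the other hand, Theorem~\ref{thm:rec} is qualitative: it gives no rate.

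\section{Beyond the Threshold}

We now show that a larger null space leaves room for local deformations. We treat two settings together:
\begin{enumerate}
\item[(A)] $r>r_*$, and the latent law may change;
\item[(B)] $r>r_*+1$, and the latent law is fixed, with a log-polynomial density $\rho=e^{-V}$.
\end{enumerate}
Varying $(\tau,u)$ at $(\mathrm{id},h)$ changes the metric and the density through the operator
\[
K_D(\zeta,v)=\Bigl(\sum_i\nabla h_i\odot\nabla v_i-\sym\partial\zeta,\ \ \dv\zeta-\zeta\cdot\nabla V\Bigr).
\]
Its formal adjoint is
\[
K_D^*(\omega,\pi)=\bigl(\dv\omega-\nabla\pi-\pi\nabla V,\ \ -\omega:\partial^2h-\partial h\,\dv\omega\bigr).
\]
In setting (A), we omit the second component of $K_D$ and all terms with $\pi$.

\begin{lemma}[Vanishing of adjoint solutions]\label{lem:stress}
In either setting, for large $n$ there is an open dense semialgebraic subset of $Z_n$ with the following property. If $j^nD(z)$ lies in it and $j^{n-2}K_D^*(\omega,\pi)(z)=0$, then $\omega(z)=0$.
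\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:test} to the system $K_D^*(\omega,\pi)=0$. Linearize it, and substitute the first equation into the second:
\[
\dv\dot\omega-\nabla\dot\pi-\dot\pi\nabla V=0,\qquad
\dot\omega:\partial^2h+\partial h(\nabla\dot\pi+\dot\pi\nabla V)+\omega:\partial^2\dot h+\partial\dot h\,\dv\omega=0 .
\]
Give $\dot\omega$ and $\dot\pi$ the weights $-2$ and $-1$, and give the two equations the weights $3$ and $2$. The symbol equations are
\[
a\in\cA_D(\xi),\qquad\dot\omega\xi=0,\qquad\bigl(\dot\omega:\partial^2D+\dot\pi\,\partial D\,\xi+(\xi^\top\omega\xi)\,a\bigr)^h=0 .
\]
Suppose $\omega(z)\ne0$, and choose $\xi$ with $\xi^\top\omega\xi\ne0$. The vectors $\dot\omega:\partial^2D$ with $\dot\omega\xi=0$ form the orthogonal complement of $\cA_D(\xi)$ in the normal space. By \eqref{eq:onto}, the last $r$ equations are therefore independent. The kernel has dimension $d-s+r_*-r$ in (A), and $d-s+r_*+1-r$ in (B). Both are less than $d-s$, which is a contradiction.
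\end{proof}

\begin{theorem}[Non-identifiability]\label{thm:flex}
In either setting, the following holds for generic $D\in\cD$. For every open ball $B\subset\R^k$, there are $D'\in\cD$ and a diffeomorphism $\tau$ of $\R^k$ such that
\[
AD'\circ\tau=AD,\qquad D'=D\ \text{ and }\ \tau=\mathrm{id}\ \text{ outside }B,\qquad\range D'\ne\range D .
\]
In setting (B), $\tau$ preserves the latent law. Thus $(D,\nu)$ and $(D',\tau_\sharp\nu)$ have the same measurement law, and no finite set of clean samples identifies $p$.
\end{theorem}

\begin{proof}
We translate a small patch along $\ker A$ and then repair the equations in an annulus around it.

\medskip\noindent\emph{Step 1: an approximate right inverse.}
Fix $n$ as in Lemma~\ref{lem:stress}. The linear map $j^n(\omega,\pi)(z)\mapsto j^{n-2}K_D^*(\omega,\pi)(z)$ depends polynomially on $(z,j^nD(z))$. Its rank is locally constant on an open dense semialgebraic subset of $\R^k\times Z_n$, and its pseudoinverse is smooth there. Choose a good point $z_0\in B$ for this subset and for Lemma~\ref{lem:stress}. By that lemma, there are smooth coefficients $M_\alpha$, defined near $(z_0,j^nD(z_0))$ in $\R^k\times Z_n$, such that
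\[
\omega(z)=\sum_{|\alpha|\le n-2}M_\alpha\,\partial^\alpha K^*(\omega,\pi)(z)\qquad\text{for all }(\omega,\pi).
\]
Extend the $M_\alpha$ smoothly to a neighborhood in $\R^k\times\cP_n^d$. For every map $\widetilde D$ close to $D$ near $z_0$, isometric or not, we obtain a differential operator $M$ with
\[
MK^*_{\widetilde D}(\omega,\pi)=\omega+E(\omega,\pi).
\]
The coefficients of $E$ are smooth functions of $(z,j^n\widetilde D(z))$, and they vanish when $j^{n+1}\widetilde D(z)\in\widetilde Z_n$. By Lemma~\ref{lem:jets}(i) and Hadamard's lemma, they are linear combinations of derivatives of
\[
\Delta=\partial\widetilde D^\top\partial\widetilde D-I,
\]
with coefficients that are smooth in $z$ and the jet of $\widetilde D$. We write $O(\Delta)$ for differential operators of this form. The class is closed under adjoints and under composition with derivatives.

In setting (B), also put $M'=\dv\circ M-\mathrm{pr}_1$, where $\mathrm{pr}_1$ selects the first component. Then $M'K^*_{\widetilde D}(\omega,\pi)=\nabla\pi+\pi\nabla V+\dv E(\omega,\pi)$. Taking adjoints gives
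\begin{equation}\label{eq:rightinv}
K_{\widetilde D}M^*g=(g,0)+O(\Delta)g,\qquad
K_{\widetilde D}M'^*Y=\bigl(0,-\rho^{-1}\dv(\rho Y)\bigr)+O(\Delta)Y .
\end{equation}

\medskip\noindent\emph{Step 2: the nonlinear problem.}
Choose a small closed annulus $\Omega\subset B$ centered at $z_0$. Let $\chi$ be smooth, equal to $1$ on the inner ball and to $0$ outside the outer ball. Fix a unit vector $e\in\R^r$. For $w\in C_0^\infty(\Omega;\R^{k+r})$, put
\[
(\tau,u)=(\mathrm{id},\,h+t\chi e)+w,
\]
\[
\Psi(t,w)=\Bigl(\tfrac12\bigl(\partial F^\top\partial F+\partial u^\top\partial u-\partial\tau^\top\partial\tau\bigr),\ \ (\rho\circ\tau)\det\partial\tau-\rho\Bigr),
\]
where the second component is omitted in setting (A). Both components are supported in $\Omega$, and the second has integral zero. We take these conditions to define the target space.

Let $\widetilde D=(F,u)\circ\tau^{-1}$. Its defect $\Delta$ is the pullback of $2\Psi_1$ by $\tau^{-1}$. The derivative of $\Psi$ in the direction $(\zeta\circ\tau,v\circ\tau)$ is the pullback by $\tau$ of $K_{\widetilde D}(\zeta,v)$, after the second component is multiplied by $\rho$ and viewed as a density. For $f\in C_0^\infty(\Omega)$ with integral zero, Bogovskii's operator solves $\dv(\rho Y)=-f$ with $Y\in C_0^\infty(\Omega)$. It is linear and bounded in every Sobolev norm \cite[\S III.3]{Galdi}, hence tame. Together with \eqref{eq:rightinv}, this gives a smooth tame right inverse of $\partial_w\Psi$ up to an error that is bilinear in $\Psi$ and the argument. We compose this bilinear map with a fixed tame projection onto the target space, which does not change the actual error.

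By the Nash--Moser theorem, $\Psi(t,w)=0$ has a small solution for some small $t\ne0$. Then $D'=\widetilde D$ lies in $\cD$ and equals $D$ outside $B$, and in setting (B) the map $\tau$ preserves $\rho$. On the inner ball we have $u=h+te$. Since $F$ is injective, the two ranges differ. Given finitely many clean samples, choose $B$ to avoid their latent codes.
\end{proof}

\section{Conclusion}

For generic data, an isometric decoder reduces the ambiguity left by a single incomplete operator from an arbitrary function to finitely many parameters. This holds up to a null space of dimension about $k(k-1)/2$ and fails beyond it. Three directions remain open.

\paragraph{The Borderline Cases}
We have not settled $r=r_*$ for arbitrary latent laws, nor $r=r_*+1$ for log-polynomial ones. In these two cases there are as many equations as unknown functions, and neither of our arguments applies.

\paragraph{Rates and Algorithms}
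Our results concern identifiability and consistency. They suggest adding an isometry penalty to the objective of \cite{DL}, but they give neither a convergence rate nor an efficient algorithm, and we report no experiments. The proof uses high-order derivatives of the projected manifold, so conditioning is a natural next question.

\paragraph{Other Geometric Priors}
Real data manifolds need not be intrinsically flat. The symbol test applies to any polynomial differential constraint on the competing model. It would be interesting to find the corresponding thresholds for conformal decoders and for curved latent spaces.

\appendix
\section{Existence of Free Decoders and Proof of Lemma~\ref{lem:jets}}\label{app}

\paragraph{An Explicit Decoder}
Let $\gamma$ be a unit-speed plane curve with tangent angle $\varepsilon\tanh t$, so that its curvature is positive. For a unit vector $e\in\R^j$, the bending
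\[
x\mapsto\bigl(x-\langle e,x\rangle e+\gamma_1(\langle e,x\rangle)e,\ \gamma_2(\langle e,x\rangle)\bigr)\in\R^{j+1}
\]
is isometric, and its Jacobian is within $O(\varepsilon)$ of the inclusion. Choose unit vectors $e_1,\dots,e_s\in\R^k$ such that the matrices $e_\alpha e_\alpha^\top$ form a basis of $\Sym$. Composing the corresponding bendings gives an isometric map $D:\R^k\to\R^{k+s}\subset\R^d$. By the chain rule,
\[
\partial_{ij}D=\sum_{\alpha=1}^s\kappa_\alpha\,\ell_{\alpha,i}\,\ell_{\alpha,j}\,n_\alpha,
\]
where $\kappa_\alpha>0$, the $n_\alpha$ are orthonormal normal vectors, and $\ell_\alpha=e_\alpha+O(\varepsilon)$ uniformly. So $D$ is free for small $\varepsilon$. Its first $k$ coordinates are visible and have Jacobian $I+O(\varepsilon)$. Hence $AD$ is a proper embedding, and $A$ satisfies the RIP on the range of $D$ with constant $O(\varepsilon)$.

\begin{proof}[Proof of Lemma~\ref{lem:jets}]
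(i) Given a polynomial tensor $g$, the Taylor polynomial $v$ of $N_Dg$ of degree $n+1$ satisfies $L_Dv=g+O(|x|^{n+1})$. Thus $\widetilde Z_n$ is a regular level set of codimension $sb_n$.

Split the terms of degree $n+1$ into a tangential part $\partial D(0)\zeta$ and a normal part. The normal part does not enter the equations. The field $\zeta$ enters only through $\sym\partial\zeta$, and this operator is injective on homogeneous fields of degree at least two. So on $\widetilde Z_n$, the field $\zeta$ is a polynomial function of the lower-order terms. The slice of $\widetilde Z_n$ with zero normal part is therefore a submanifold, and it is the graph of a polynomial map over $Z_n$. It follows that $Z_n$ is a submanifold of dimension
\[
db_n+k(b_{n+1}-b_n)-sb_n\ge(d-s)b_n .
\]
Its tangent vectors are the truncations of the $v\in\cP_{n+1}^d$ with $L_Dv=O(|x|^{n+1})$.

(ii) Fix $D\in\cD$, a point $z_0$, and a neighborhood $\mathcal U$ of $D$. We claim that the jets at $z_0$ of decoders in $\mathcal U$ fill a neighborhood of $j^nD(z_0)$ in $Z_n$.

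Take a tangent vector of $Z_n$ and a polynomial $v$ as in (i). Let $\chi$ be a cutoff function that equals $1$ near $z_0$ and is supported in a closed ball $\Omega$. Then $\varphi=\chi v-N_DL_D(\chi v)$ satisfies $L_D\varphi=0$. It has the same $n$-jet as $v$, because $N_D$ has order zero. Choose such fields $\varphi_1,\dots,\varphi_l$ for a basis of the tangent space. Choose a linear map $\lambda:\cP_n^d\to\R^l$ that sends their jets to the standard basis. Then $\lambda$ restricts to a local chart of $Z_n$. For $w\in C_0^\infty(\Omega;\R^d)$, put
\[
\Psi(t,w)=\bigl(\partial(D+w)^\top\partial(D+w)-I,\ \ \lambda(j^nw(z_0))-t\bigr).
\]
The fields $\varphi_i-N_{D+w}L_{D+w}\varphi_i$ lie in $\ker L_{D+w}$, and for small $w$ the map $\lambda$ sends their jets to a basis. Together with $N_{D+w}$, they give an exact smooth tame right inverse of $\partial_w\Psi$. The Nash--Moser theorem proves the claim.

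Now fix a ball $B$. The set of $D$ with $(z,j^nD(z))\in O$ for some $z\in B$ is open. The complement of $O$ has measure zero, so for some $z_0\in B$ the slice of $O$ over $z_0$ is dense in $Z_n$. By the claim, the set of such $D$ is dense. Intersecting over a countable base of balls proves (ii).

(iii) For $R\in SO(d)$, the hidden Hessians of $RD$ are dependent at $z$ exactly when $R$ maps into $\ker A$ some line orthogonal to all $\partial_{ij}D(z)$. The triples consisting of $z$, such a line, and $R$ form a manifold of dimension
\[
k+(d-s-1)+\dim SO(d)-(d-r)=\dim SO(d)+r-r_*-1 .
\]
This is less than $\dim SO(d)$. So for almost every $R$, the Hessians are independent at all $z$.

Fix a closed ball $B$. Take a cutoff $\chi$ that equals $1$ on $B$ and whose gradient is supported in a closed annulus $\Omega$ around $B$. For a small skew-symmetric matrix $t$, the map $D+\chi(e^t-I)D$ is isometric outside $\Omega$. The Nash--Moser theorem, with Nash's right inverse, corrects it inside $\Omega$. This gives decoders arbitrarily close to $D$ in $\cD$ that equal $e^tD$ on $B$. Independence on $B$ is therefore a dense condition, and it is clearly open. Exhausting $\R^k$ by balls proves (iii).
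\end{proof}

\end{document}
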